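\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
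\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}

\begin{document}

\title{\bf Identification and inference in citation networks without a full-rank corner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A citation network reveals only the upper triangle of a low-rank matrix of affinities between documents. Hayes and Rohe showed that part of the lower triangle is identified when a fully observed corner has the rank of the whole matrix. This condition fails for every corner as soon as one topic ends before another begins. We replace it with a necessary and sufficient condition, which covers every matrix and every linear functional and can be checked from the upper triangle and the rank. We then find the exact order of sensitivity to error. Among matrices of norm at most $L$, a small error $\eps$ above the diagonal produces a worst-case error of order $\eps L^h$, where $h$ counts successive topics. The exponent vanishes precisely under the condition of Hayes and Rohe. Finally, we construct a polynomial-time confidence interval for a missing entry from a single network. It is valid for all bounded matrices of a given rank, with no assumption on corners, incoherence or singular values. When topics depend arbitrarily on publication date, its length has the optimal order at identified entries, at every edge density down to bounded degree.
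\end{abstract}

\section{Introduction}

Consider an archive of papers in which subjects rise and fall. One subject may be founded decades after the archive opens, and another may be abandoned before the first appears. A paper can cite only its predecessors, so half of the directed affinities between papers are never measured. We ask which of them can nonetheless be learned.

\citet{hayes} formulate this as the completion of a rank $k$ matrix from its upper triangle. Their main theoretical result, Proposition 2.1, assumes that a fully observed top right corner also has rank $k$. It concludes that the matrix is determined once some of the oldest rows and newest columns are clipped away. The assumption requires a moment at which all $k$ topics are active. If there is no such moment, the proposition identifies nothing, even though almost every entry may be identified (Example \ref{ex:two}).

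We improve this result in three ways. Theorem \ref{thm:iff} decides, for every matrix and every linear functional, whether the functional is identified. Theorem \ref{thm:depth} gives matching upper and lower bounds on the sensitivity of an identified functional. It shows that a full-rank corner is exactly what is needed for stability without a bound on the norm. Theorem \ref{thm:interval} passes from the expected network to one sparse realization. It gives a confidence interval that is always valid, has no clipping parameters, and shrinks at the optimal rate at identified entries.

The closest algebraic work concerns minimal rank completion of triangular matrices. \citet{woerdeman87} found the minimal rank, \citet{kaashoek} determined when the entire minimal completion is unique, and \citet{woerdeman89} described all minimal completions; see also \citet{wang}. Theorem \ref{thm:iff} refines this uniqueness theory to individual functionals. It could in principle be extracted from Woerdeman's description, but we have not found it stated, and we prove it directly. That theory is noiseless. For a related problem, \citet{epperly} remark on numerical instability without quantifying it. \citet{kiraly} study individual entries under general patterns, but for generic matrices, in which all large corners have full rank.

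The closest statistical work concerns panels with staggered adoption, where the observed entries also form a staircase. The guarantees of \citet{bai}, \citet{choi}, \citet{yan} and \citet{bordino} require all factors to be represented in a fully observed block. Synthetic nearest neighbors \citep{agarwal23,agarwal26} instead assumes span conditions on the latent factors. The coverage of our interval needs neither assumption, although its constants are conservative. \citet{zhu} studied uniformly valid intervals when a single entry is missing, showing that they can adapt to factor strength and that one spare factor prevents them from shrinking. His observation underlies our approach: the data must certify that no factor is spare. The new difficulty is that no observed block need contain all of the factors.

\subsection*{Notation}

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\sigma_a(X)$ for the $a$th largest singular value. The submatrix with rows $\cI$ and columns $\cJ$ is $X_{[\cI,\cJ]}$. Coordinate vectors are $e_i$, and $\one_C$ is the indicator vector of a set $C$. Position $(i,j)$ is \emph{observed} if $i\le j$ and \emph{missing} otherwise, and $P_U$ sets the missing entries to zero. The Appendix contains the proofs.

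\section{Model}

\subsection{Co-factor model and observation mechanism}

Number the documents from newest to oldest. Document $i$ has an outgoing co-factor $Z_i\in\R^k$ and an incoming co-factor $Y_i\in\R^k$, which form the rows of $Z$ and $Y$. After absorbing the mixing matrix of \citet{hayes} into $Z$, the expected adjacency matrix is $\cA=ZY^T$. In this section $\cA$ is an arbitrary real $n\times n$ matrix of rank $k\ge1$, and we are given $k$ and $P_U(\cA)$.

\begin{definition}
A \emph{completion} is a matrix $X$ with $P_U(X)=P_U(\cA)$. For $W\in\R^{n\times n}$, the functional $\langle W,\cA\rangle$ is \emph{identified} if $\langle W,X\rangle=\langle W,\cA\rangle$ for every completion $X$ of rank at most $k$.
\end{definition}

Entries, block averages and imputed citation counts are all functionals of this form. Restricting to rank exactly $k$, as Hayes and Rohe do, gives the same notion. Indeed, if a completion $X$ has smaller rank, then $X+t(\cA-X)$ has rank at least $k$ for small $t\ne0$. Moving there from $X$ one entry at a time, we meet a completion of rank $k$ as close to $X$ as we like.

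\subsection{Topic lifetimes}

Run the following elimination, starting from $R=\cA$. Let $b$ index the first nonzero row of $R$, and let $d$ index the last nonzero entry of that row. Record $u=R_{\cdot d}$ and $v=R_{b\cdot}^T/R_{bd}$, replace $R$ by $R-uv^T$, and repeat until $R=0$. Each step lowers the rank by one and permanently clears row $b$ and column $d$. Therefore
\begin{equation}\label{eq:elim}
\cA=\sum_{a=1}^k u_av_a^T,
\end{equation}
where $u_a$ has its first nonzero entry at $b_a$, $v_a$ has its last nonzero entry at $d_a$, the $b_a$ are distinct, and the $d_a$ are distinct. This is the classical Bruhat decomposition, and the pairs $(b_a,d_a)$ form a rank profile matrix in the sense of \citet{dumas}.

\begin{definition}
We call the terms of \eqref{eq:elim} \emph{topics}. Topic $a$ is \emph{visible} if $b_a\le d_a$, and its \emph{lifetime} is then $[b_a,d_a]$. For a visible topic, $\bar u_a$ and $\bar v_a$ denote $u_a$ and $v_a$ with the entries outside the lifetime set to zero.
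\end{definition}

A step with $b>d$ leaves the upper triangle unchanged. A step with $b\le d$ changes it by $P_U(\bar u\bar v^T)$, and $\bar u,\bar v$ are read from the upper triangle. Hence the lifetimes and the vectors $\bar u_a,\bar v_a$ can be computed from $P_U(\cA)$ in $\mathcal O(n^2k)$ arithmetic operations, and
\[
\cA^\circ=\sum_{a\text{ visible}}\bar u_a\bar v_a^T
\]
is a completion. By \eqref{eq:elim}, for $j\le i$ the rank of the corner $\cA_{[1:j,\,i:n]}$ is the number of lifetimes containing $[j,i]$.

\subsection{Statistical identification}

Three things can prevent identification. A dimension may be unused above the diagonal, a whole lifetime may fall between two documents, or one document may load on a topic whose lifetime does not reach the other. There are no further obstructions.

\begin{theorem}\label{thm:iff}
Let $W$ be nonzero at some missing position. Then $\langle W,\cA\rangle$ is identified if and only if
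\begin{enumerate}
\item[(i)] all $k$ topics are visible;
\item[(ii)] $W_{ij}=0$ whenever $j<b_a\le d_a<i$ for some $a$; and
\item[(iii)] for every $a$, $(W^T\bar u_a)_j=0$ for all $j<b_a$ and $(W\bar v_a)_i=0$ for all $i>d_a$.
\end{enumerate}
In that case its value is $\langle W,\cA^\circ\rangle$. If (i) holds but (ii) or (iii) fails, then the functional is nonconstant on the rank $k$ completions in every neighborhood of $\cA$.
\end{theorem}

By the last statement, when the entries of $\cA$ lie in $(0,1)$, restricting to matrices of probabilities does not repair a failure of (ii) or (iii). For entries, the criterion has a simple form in terms of
\[
\cE_j=\spn(Z_1,\dots,Z_j),\qquad \cF_i=\spn(Y_i,\dots,Y_n).
\]

\begin{corollary}\label{cor:entry}
Let $j<i$. The entry $\cA_{ij}$ is identified if and only if all topics are visible and
\begin{equation}\label{eq:entry}
Z_i\in\cE_j,\qquad Y_j\in\cF_i,\qquad \cF_i^\perp\subseteq\cE_j.
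\end{equation}
The whole clipped matrix $\cA_{[1:i,\,j:n]}$ is identified if and only if all topics are visible and every lifetime that meets $[j,i]$ contains $[j,i]$.
\end{corollary}

Proposition 2.1 of Hayes and Rohe is the case in which every lifetime contains $[j,i]$.\footnote{Their corner has $j=\ell_{\rm z}$ and $i=n-\ell_{\rm y}$. When $\ell_{\rm z}\ne\ell_{\rm y}$, the two subscripts in their printed conclusion should be interchanged.}

\begin{example}\label{ex:two}
Let $C_1,C_2\subset\{2,\dots,n-1\}$ be a recent and an extinct community, with $\max C_1<\min C_2$. Let $\cA$ be a positive multiple of $2\,\one\one^T+\one_{C_1}\one_{C_1}^T+\one_{C_2}\one_{C_2}^T$. The lifetimes are $[1,n]$ and the two intervals spanned by $C_1$ and $C_2$. No observed corner has rank three. Nevertheless, all entries with $\max C_1<j<i<\min C_2$ are identified. If the communities lie near the ends of the archive, these are almost all of the missing entries.
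\end{example}

The exact criterion also improves on corners when co-factors do not depend on time.

\begin{proposition}\label{prop:count}
Let the pairs $(Z_i,Y_i)$ be i.i.d.\ from a fixed law. Suppose that neither marginal has an atom at zero or is concentrated on a proper subspace. Then the expected number of unidentified entries is $2(k-1)n+\mathcal O(1)$.
\end{proposition}

The leading term does not depend on the law. By contrast, in a balanced blockmodel a full-rank corner needs on average $k\sum_{a\le k}a^{-1}$ rows and as many columns, by coupon collecting. Corners therefore leave out about $2nk\log k$ entries.

\subsection{Stability of identification}

Suppose that the upper triangle is known to within $\eps$ and that the whole matrix has norm at most $L$. The remaining uncertainty in a functional is
\[
\omega(\eps,L)=\sup\big\{|\langle W,\cB-\cA\rangle| : \rank\cB\le k,\ \|\cB\|\le L,\ \|P_U(\cB-\cA)\|\le\eps\big\}.
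\]

\begin{definition}\label{def:depth}
Let $h_i^-$ be the largest number of pairwise disjoint lifetimes contained in $[1,i)$, and $h_j^+$ the largest number contained in $(j,n]$. The \emph{depth} of a missing position $(i,j)$ is $h_i^-+h_j^+$. The depth of $W$ is the largest depth of a missing position at which $W$ is nonzero.
\end{definition}

\begin{theorem}\label{thm:depth}
Let $W$ be nonzero at some missing position, let $h$ be its depth, and suppose that $\langle W,\cA\rangle$ is identified. There are $c,C>0$, depending only on $\cA$ and $W$, such that
\[
c\,\eps L^h\le\omega(\eps,L)\le C\,\eps L^h\qquad\text{for all }L\ge C\text{ and }0\le\eps\le cL^{-h}.
\]
When $h=0$, the lower bound is asserted only if $\langle W,\cA\rangle\ne0$.
\end{theorem}

An identified entry has depth zero exactly when $\cA_{[1:j,\,i:n]}$ has rank $k$. Such an entry is stable however large $L$ is. At positive depth, the choice $L=(c/\eps)^{1/h}$ keeps $\omega$ above $c^2$ as $\eps\to0$. Every other identified entry is therefore stable under a norm bound and discontinuous without one.

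The upper bound comes from an inequality whose constants do not involve $n$. It applies to any fitted matrix $\cB$, including one that is only approximately of low rank. A \emph{witness of strength} $s>0$ consists of $k$ nonempty intervals $[b_a',d_a']$ and matrices $F,G\in\R^{n\times k}$ of norm at most one, such that $F^T\cA G=sI$, column $a$ of $F$ is supported on $[1,b_a']$, and column $a$ of $G$ is supported on $[d_a',n]$.

\begin{proposition}\label{prop:stable}
Suppose that $\cA$ has a witness of strength $s$, and let $j<i$ be such that no witness interval lies in the open interval $(j,i)$. Let $h$ be the depth of this position, computed from the witness intervals. Put $M=\cA_{[1:j,\,i:n]}$. Let $\cI\subseteq[1,i]$ and $\cJ\subseteq[j,n]$ satisfy $\cA_{[\cI,\,i:n]}=\alpha M$ and $\cA_{[1:j,\,\cJ]}=M\beta$ for some matrices $\alpha,\beta$. For any $\cB\in\R^{n\times n}$, put
\[
\eps=\|P_U(\cB-\cA)\|+\sigma_{k+1}(\cB),\qquad \Gamma=(3+\|\cB\|/s)^h.
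\]
If $\eps\le s/(2\Gamma)$, then
\[
\|(\cB-\cA)_{[\cI,\cJ]}\|\le3\,\Gamma\,(1+\|\alpha\|)(1+\|\beta\|)\,\eps.
\]
\end{proposition}

\begin{remark}
Tied dates, publication lags and staggered adoption all give staircase patterns. In any staircase, rows and columns can be labelled by increasing real numbers so that an entry is observed exactly when its row label is at most its column label. The proofs of Theorems \ref{thm:iff} and \ref{thm:depth} and Proposition \ref{prop:stable} only compare labels, so these results hold for all staircases, including rectangular ones.
\end{remark}

\section{Spectral inference}

We now observe independent variables $A_{rs}\sim\text{Bernoulli}(\cA_{rs})$ for $r\le s$. Fix $k$, a density bound $\rho\in[1/n,1]$, a level $\gamma\in(0,1/4)$ and a missing position $(i,j)$. An interval is \emph{valid} if it contains $\cA_{ij}$ with probability at least $1-\gamma$ for \emph{every} $\cA\in[0,\rho]^{n\times n}$ of rank at most $k$.

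Lifetimes are discontinuous functions of $\cA$, so we do not estimate them. We work instead with $D(X)=\det(I+X^TX)$, whose logarithm is a familiar surrogate for rank \citep{fazel}. A bounded matrix of rank $k$ cannot make $D$ too large. If the observed entries already force $D$ close to this limit, little freedom remains for the target entry.

\subsection{The algorithm}\label{sec:alg}

Put $\eps=C_\gamma\sqrt{n\rho}$, with $C_\gamma$ from Lemma \ref{lem:trim}, and put $L=n\rho/\eps$. First form $A'$ from $P_U(A)$ by setting row $i$ and column $j$ to zero, and then setting to zero all rows and columns whose sums exceed $(1+\gamma^{-1/2})n\rho$. Let $A''$ be $A'$ with row $i$ and column $j$ of $P_U(A)$ restored. For each $m\in\{1,2,4,\dots\}$ with $m\le n$, do the following.

\begin{enumerate}
\item Take as \emph{cut points} $i$, $j$, and those $\lceil ln/m\rceil$, $1\le l\le m$, that are not strictly between $j$ and $i$. For each cut point $t$, let $H_t$ equal $A'$ on $[1,t]\times[t,n]$ and zero elsewhere. Let $\hU_t,\hV_t\in\R^{n\times k}$ hold the singular vectors of the $k$ largest nonzero singular values of $H_t$, padded with zero columns if there are fewer.

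\item List the cut points in increasing order, put $\delta=(m+3)\sqrt{2k}\,\eps$, and form
\begin{gather*}
\hU=\big[(\hU_t)_{t\le j},\ \sqrt n\,e_i,\ (\hU_t)_{t\ge i}\big],\qquad
\hV=\big[(\hV_t)_{t\le j},\ \sqrt n\,e_j,\ (\hV_t)_{t\ge i}\big],\\
Q=\hU^TA''\hV/\delta.
\end{gather*}
Call the $1\times1$ diagonal block belonging to $e_i$ and $e_j$ the \emph{target}. Let $\Omega$ consist of all other positions on or above the block diagonal.

\item Compute $\Phi=\min\{D(X):X=Q\text{ on }\Omega\}$.

\item Let $\bu$ be the part of $Q$ directly above the target, $\bv^T$ the part directly to its right, and $M$ the block above and to its right. Put
\begin{equation}\label{eq:ridge}
\begin{gathered}
\hat x=\bv^TM^T(I+MM^T)^{-1}\bu,\\
p=\bu^T(I+MM^T)^{-1}\bu,\qquad q=\bv^T(I+M^TM)^{-1}\bv,
\end{gathered}
\end{equation}
and form the closed interval with endpoints
\begin{equation}\label{eq:interval}
\frac{\delta}{n}\left(\hat x\pm2(L+2)^k\sqrt{\frac{(1+p)(1+q)}{\Phi}}\right).
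\end{equation}
\end{enumerate}

The output is the intersection of these intervals over $m$. Step 3 is not convex, but Lemma \ref{lem:det} solves it exactly by a sequence of ridge regressions. The procedure therefore uses polynomially many singular value decompositions and linear solves of polynomial size.

\subsection{Coverage and length}

To describe the length, we let the co-factors depend arbitrarily on the age of a document.

\begin{definition}[Evolving co-factor model]\label{def:evolve}
Draw $n$ documents $(\tau,Z,Y)$ independently from a fixed law $\mu$. The age $\tau$ is uniform on $[0,1]$, the co-factors in $\R^k$ are bounded, and $c_0\le z^Ty\le1-c_0$ for some $c_0>0$ and all $z,y$ in their respective supports. Sort by increasing age and put $\cA_{rs}=\rho Z_r^TY_s$, where $\rho$ may depend on $n$. Let $\cE(\theta)$ and $\cF(\theta)$ be the ranges of $\mathbb E[ZZ^T;\tau\le\theta]$ and $\mathbb E[YY^T;\tau\ge\theta]$. We assume
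\begin{equation}\label{eq:visible}
\cF(\theta)^\perp\subseteq\cE(\theta)\qquad\text{for all }\theta\in[0,1].
\end{equation}
\end{definition}

Condition \eqref{eq:visible} is the population form of visibility. If it fails, take $\xi\perp\cF(\theta)$ and $\eta\perp\cE(\theta)$ with $\xi^T\eta=1$. Then $\rho Z(I-\eta\xi^T)Y^T$ is almost surely a completion of rank below $k$, so the rank constraint identifies no missing entry.

Condition on the first two documents drawn, and let $j<i$ be their positions after sorting. The population form of \eqref{eq:entry} is
\begin{equation}\label{eq:popentry}
Z_i\in\cE(\tau_j),\qquad Y_j\in\cF(\tau_i),\qquad\cF(\tau_i)^\perp\subseteq\cE(\tau_j).
\end{equation}

\begin{theorem}\label{thm:interval}
The interval of Section \ref{sec:alg} is valid for every $n$. In the evolving co-factor model, for almost every pair of documents there are $c,C>0$, depending only on $\mu$, the pair and $\gamma$, with the following properties.
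\begin{enumerate}
\item[(a)] If \eqref{eq:popentry} holds, the interval has length at most $C\sqrt{\rho/n}$ with probability at least $1-\gamma-o(1)$ as $n\to\infty$.
\item[(b)] If \eqref{eq:popentry} fails, every valid interval has length at least $c\rho$ with probability at least $1-2\gamma$.
\item[(c)] Every valid interval has length at least $c\sqrt{\rho/n}$ with probability at least $1-3\gamma$, even if the lower triangle is also observed.
\end{enumerate}
\end{theorem}

Since $\cA_{ij}$ is of order $\rho$, the relative length can tend to zero exactly when \eqref{eq:popentry} holds and $n\rho\to\infty$. No logarithmic factor is lost in the degree or in the rate. If age is independent of the co-factors, as in \citet{hayes}, then \eqref{eq:popentry} holds for almost every pair.

The width \eqref{eq:interval} contains a $k$th power. Exponential dependence on the number of successive topics cannot be avoided, even in a balanced blockmodel.

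\begin{proposition}\label{prop:exp}
Let $k\ge3$, split the documents into consecutive cohorts $C_0,\dots,C_k$ of equal size, and let
\[
\cA=\frac\rho2\one\one^T+\frac\rho4\sum_{a=1}^{k-1}\one_{C_a}\one_{C_a}^T.
\]
For $j<i$ in $C_0$, the entry $\cA_{ij}$ is identified. Every valid interval for it has length at least $\rho/4$ with probability at least $1-2\gamma-2^{-k}n\sqrt\rho$.
\end{proposition}

In this example, a short valid interval requires at least of order $4^k$ citations in total.

\section{Discussion}

The lifetimes of the topics, together with the loadings on them, determine what the upper triangle reveals. The number of successive lifetimes determines how sensitive the answer is to error. A full-rank corner is unnecessary for identification and for inference at the optimal rate in $n$ and $\rho$, but its absence can cost a factor exponential in $k$.

Our results concern the expected adjacency matrix. They do not address varimax rotation or the convergence of the algorithm of Hayes and Rohe. The interval requires $k$ and $\rho$ as inputs, and its constants would need sharpening for applied use. If $k$ is overstated, the interval stays valid but cannot be expected to shrink. The best constant in Theorem \ref{thm:interval}(a) remains open, as does an exact criterion for networks with several types of citation.

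\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2023)]{agarwal23} Agarwal, A., M. Dahleh, D. Shah, and D. Shen (2023). Causal matrix completion. In \emph{Conference on Learning Theory}.
\bibitem[Agarwal et~al.(2026)]{agarwal26} Agarwal, A., M. Dahleh, D. Shah, and D. Shen (2026). Synthetic nearest neighbors: Extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
\bibitem[Bai and Ng(2021)]{bai} Bai, J. and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{Journal of the American Statistical Association} 116, 1746--1763.
\bibitem[Bordino et~al.(2026)]{bordino} Bordino, A., T. B. Berrett, and O. Klopp (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.
\bibitem[Choi and Yuan(2023)]{choi} Choi, J. and M. Yuan (2023). Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.
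\bibitem[Dumas et~al.(2017)]{dumas} Dumas, J.-G., C. Pernet, and Z. Sultan (2017). Fast computation of the rank profile matrix and the generalized Bruhat decomposition. \emph{Journal of Symbolic Computation} 83, 187--210.
\bibitem[Dym and Gohberg(1981)]{dym} Dym, H. and I. Gohberg (1981). Extensions of band matrices with band inverses. \emph{Linear Algebra and its Applications} 36, 1--24.
\bibitem[Epperly et~al.(2021)]{epperly} Epperly, E. N., N. Govindarajan, and S. Chandrasekaran (2021). Minimal rank completions for overlapping blocks. arXiv:2106.11267.
\bibitem[Fazel et~al.(2003)]{fazel} Fazel, M., H. Hindi, and S. Boyd (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In \emph{American Control Conference}.
\bibitem[Hayes and Rohe(2024)]{hayes} Hayes, A. and K. Rohe (2024). Co-factor analysis of citation networks. \emph{Journal of Computational and Graphical Statistics}. arXiv:2408.14604.
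\bibitem[Kaashoek and Woerdeman(1988)]{kaashoek} Kaashoek, M. A. and H. J. Woerdeman (1988). Unique minimal rank extensions of triangular operators. \emph{Journal of Mathematical Analysis and Applications} 131, 501--516.
\bibitem[Kir\'aly et~al.(2015)]{kiraly} Kir\'aly, F. J., L. Theran, and R. Tomioka (2015). The algebraic combinatorial approach for low-rank matrix completion. \emph{Journal of Machine Learning Research} 16, 1391--1436.
\bibitem[Le et~al.(2017)]{le} Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms} 51, 538--561.
\bibitem[Wang(2022)]{wang} Wang, F. (2022). Uniqueness of low rank matrix completion and Schur complement. arXiv:2206.15018.
\bibitem[Woerdeman(1987)]{woerdeman87} Woerdeman, H. J. (1987). The lower order of lower triangular operators and minimal rank extensions. \emph{Integral Equations and Operator Theory} 10, 859--879.
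\bibitem[Woerdeman(1989)]{woerdeman89} Woerdeman, H. J. (1989). Minimal rank completions for block matrices. \emph{Linear Algebra and its Applications} 121, 105--122.
\bibitem[Yan and Wainwright(2024)]{yan} Yan, Y. and M. J. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.
\bibitem[Zhu(2019)]{zhu} Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{thebibliography}

\appendix

\section{Proofs}

The proofs of Theorems \ref{thm:iff} and \ref{thm:depth} use Proposition \ref{prop:stable}, which is proved independently in Section \ref{sec:stableproof}.

\subsection{Proof of Theorem \ref{thm:iff}}\label{sec:normal}

\begin{proof}
If (i) fails, then $\rank\cA^\circ<k$. Take a missing $(i,j)$ with $W_{ij}\ne0$. The completions $\cA^\circ+te_ie_j^T$ have rank at most $k$ and give the functional every real value. Assume (i) from now on.

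\emph{Normal form.} Let $S$ be the identity with each column $b_a$ replaced by $u_a$. Let $T$ be the identity with each row $d_a$ replaced by $v_a^T$. Both are lower triangular and invertible, and
\[
\cA=S\Pi T,\qquad\Pi=\sum_ae_{b_a}e_{d_a}^T.
\]
The map $X\mapsto SXT$ and its inverse preserve rank and strict lower triangularity. So this map carries the completions of $\Pi$ onto those of $\cA$, and $\langle W,SXT\rangle=\langle\widetilde W,X\rangle$ with $\widetilde W=S^TWT^T$.

By triangularity, $\widetilde W_{ij}\ne0$ implies $W_{i'j'}\ne0$ for some $i'\ge i$ and $j'\le j$. The same holds with $W$ and $\widetilde W$ exchanged. Hence (ii) holds for $W$ exactly when it holds for $\widetilde W$, and the two matrices have the same depth.

Under (ii), the bars in (iii) may be dropped, because the additional terms vanish. Row $b_a$ of $\widetilde W$ is $(TW^Tu_a)^T$, and column $d_a$ is $S^TWv_a$. By triangularity again, (iii) is then equivalent to
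\begin{equation}\label{eq:pivot}
\widetilde W\text{ vanishes at all missing positions in the rows }b_a\text{ and the columns }d_a.
\end{equation}

\emph{Necessity.} If \eqref{eq:pivot} fails at $(i,j)$, then $\Pi+te_ie_j^T$ is a completion with only $k$ nonzero rows or only $k$ nonzero columns. It changes the functional by $t\widetilde W_{ij}$. Suppose instead that \eqref{eq:pivot} holds and $\widetilde W_{ij}\ne0$ with $j<b_a\le d_a<i$. Replace the term $e_{b_a}e_{d_a}^T$ of $\Pi$ by $(e_{b_a}+te_i)(e_{d_a}+te_j)^T$. Only missing entries change, the rank is at most $k$, and the functional changes by $t^2\widetilde W_{ij}$. In both cases $t$ can be arbitrarily small, and the rank is then exactly $k$.

\emph{Sufficiency.} The lifetimes and the matrices $F=[e_{b_a}]$ and $G=[e_{d_a}]$ form a witness of strength one for $\Pi$. Let $(i,j)$ be missing with $\widetilde W_{ij}\ne0$. By (ii), no lifetime lies strictly between $j$ and $i$. By \eqref{eq:pivot}, row $i$ and column $j$ of $\Pi$ vanish. Thus Proposition \ref{prop:stable} applies with $\cI=\{i\}$, $\cJ=\{j\}$, $\alpha=0$ and $\beta=0$.

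Let $h$ be the depth of $W$. Suppose that $\rank\cB\le k$, $\|\cB\|\le L$ and $\|P_U(\cB-\Pi)\|\le\eps\le\frac12(3+L)^{-h}$. The observed entries of $\cB-\Pi$ are at most $\eps$ in absolute value, so
\begin{equation}\label{eq:upper}
|\langle\widetilde W,\cB-\Pi\rangle|\le3(3+L)^h\,\eps\sum_{i,j}|\widetilde W_{ij}|.
\end{equation}
Taking $\eps=0$ and $L$ arbitrary proves identification. The value is $\langle W,\cA^\circ\rangle$ because $\cA^\circ$ is a completion of rank at most $k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:entry}}

\begin{proof}
Condition \eqref{eq:entry} is invariant under $(Z,Y)\mapsto(ZR,YR^{-T})$ for invertible $R$. We may therefore take $Z=[u_a]$ and $Y=[v_a]$. Then $\cE_j=\spn\{e_a:b_a\le j\}$ and $\cF_i=\spn\{e_a:d_a\ge i\}$. For $W=e_ie_j^T$ and visible topics, (ii) says that $\cF_i^\perp\subseteq\cE_j$. Given (ii), condition (iii) says that $(u_a)_i=0$ whenever $b_a>j$, and $(v_a)_j=0$ whenever $d_a<i$. These are the other two parts of \eqref{eq:entry}.

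A lifetime that meets $[j,i]$ without containing it has $j<b_a\le i$ or $j\le d_a<i$. Then the entry at $(b_a,j)$ or at $(i,d_a)$ violates (iii). Conversely, suppose there is no such lifetime, and let $j\le j'<i'\le i$. Then $b_a>j'$ forces $b_a>i$, and $d_a<i'$ forces $d_a<j$. So (ii) and (iii) hold for the entry at $(i',j')$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}

\begin{proof}
Extend the i.i.d.\ sequence in both directions. Let $\ell$ be the number of terms of $Z_1,Z_2,\dots$ needed to span $\R^k$, and define $\ell'$ likewise from $Y_n,Y_{n-1},\dots$. Both have geometric tails, since $k$ independent draws form a basis with positive probability. Outside the exponentially unlikely event $\ell+\ell'>n$, some observed corner has rank $k$, so all topics are visible.

The first part of \eqref{eq:entry} can fail only if $j<\ell$, the second only if $i>n+1-\ell'$, and the third only if both inequalities hold. Since $\mathbb E[\ell\ell']=\mathcal O(1)$, the expected count is
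\[
\sum_{j<i}\big(\mathbb P(Z_i\notin\cE_j)+\mathbb P(Y_j\notin\cF_i)\big)+\mathcal O(1).
\]
For $i>j$, the first probability equals $\pi_j=\mathbb E\dim\cE_{j+1}-\mathbb E\dim\cE_j$. We have $\sum_{j\ge1}\pi_j=k-1$ and $\pi_j\le\mathbb P(\ell>j)$. Hence $\sum_{j<n}(n-j)\pi_j=(k-1)n+\mathcal O(1)$. The second sum is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}

\begin{proof}
Passing to the normal form of Section \ref{sec:normal} changes $\eps$ and $L$ by bounded factors. This follows from $P_U(SXT)=P_U(SP_U(X)T)$ and the same identity for $S^{-1},T^{-1}$. It therefore suffices to treat $\Pi$ and $\widetilde W$. The upper bound is \eqref{eq:upper}. For $h=0$, the lower bound follows from $\cB=(1+\eps)\Pi$.

Let $h\ge1$, and choose a missing $(i,j)$ of depth $h$ with $\widetilde W_{ij}\ne0$. List $h_i^-$ disjoint lifetimes in $[1,i)$ in increasing order, as pairs $(b_a,d_a)$. Follow them by the pair $(i,j)$, and then by $h_j^+$ disjoint lifetimes in $(j,n]$ in increasing order. Call the list $(r_0,s_0),\dots,(r_h,s_h)$. By (ii), no topic occurs twice. By \eqref{eq:pivot}, $i$ is none of the $b_a$ and $j$ is none of the $d_a$. So the $r_l$ are distinct and the $s_l$ are distinct.

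By construction $r_l>s_{l-1}$. Each position $(r_l,s_{l-1})$ is thus missing, and $\widetilde W$ vanishes there by \eqref{eq:pivot}. Put
\[
\cB=\Pi+\frac L2\sum_{l=1}^he_{r_l}e_{s_{l-1}}^T+\eps\,e_{r_0}e_{s_h}^T+t\,e_ie_j^T,\qquad t=(-1)^{h+1}\eps(L/2)^h.
\]
On the listed rows and columns, $\cB$ is lower bidiagonal apart from the corner entry $\eps$. This block has determinant $t+(-1)^h\eps(L/2)^h=0$, so its rank is at most $h$. The rest of $\cB$ consists of $k-h$ ones, so $\rank\cB\le k$. Also $\|P_U(\cB-\Pi)\|\le\eps$, and $\|\cB\|\le3+L/2\le L$ when $L\ge6$ and $\eps L^h\le1$. Finally,
\[
|\langle\widetilde W,\cB-\Pi\rangle|\ge\eps\big(|\widetilde W_{ij}|(L/2)^h-|\widetilde W_{r_0s_h}|\big),
\]
which is at least $c\eps L^h$ for large $L$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}}\label{sec:stableproof}

\begin{proof}
Rescale so that $s=1$, and put $\nu=\|\cB\|+2$, so that $\Gamma=(1+\nu)^h$. The matrix $X=\cB-P_U(\cB-\cA)$ is a completion with $\|X\|\le\|\cB\|+\frac12$. There is a matrix $E$ with $\|E\|\le\eps$ such that $R=X+E$ has rank at most $k$.

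Using submatrices of the identity, define
\[
F_0^T=I_{[\cI,\,1:n]}-\alpha I_{[1:j,\,1:n]},\qquad G_0=I_{[1:n,\,\cJ]}-I_{[1:n,\,i:n]}\beta.
\]
Because $X$ is a completion, $F_0^TX$ vanishes in columns $i,\dots,n$, and $XG_0$ vanishes in rows $1,\dots,j$. Moreover $F_0^TXG_0=X_{[\cI,\cJ]}-\alpha M\beta$. Put
\[
K=F^TXG=I+N,\qquad x=F_0^TXG,\qquad y=F^TXG_0.
\]
If $b_a'\le d_{a'}'$, then $K_{aa'}$ involves only observed entries. Hence $N_{aa'}=0$ unless interval $a'$ lies entirely before interval $a$. Column $a$ of $x$ vanishes unless $d_a'<i$, and row $a$ of $y$ vanishes unless $b_a'>j$. Also $\|N\|\le\nu$, $\|x\|\le\nu\|F_0\|$ and $\|y\|\le\nu\|G_0\|$.

A nonzero term in $N^l$ requires a chain of $l+1$ disjoint intervals. For $xN^l$ the chain lies in $[1,i)$, and for $N^ly$ it lies in $(j,n]$. An interval contained in neither set contains $[j,i]$, so any chain has at most $h+1$ members. Therefore
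\[
xN^{h_i^-}=0,\qquad N^{h_j^+}y=0,\qquad N^{h+1}=0.
\]
In addition, $xN^ly=0$ for all $l\ge0$, because no interval lies in $(j,i)$. Thus $K^{-1}=\sum_{l\le h}(-N)^l$ has norm at most $\Gamma$, and $xK^{-1}y=0$. The matrices
\[
\widetilde F^T=F_0^T-xK^{-1}F^T,\qquad\widetilde G=G_0-GK^{-1}y
\]
satisfy $\|\widetilde F\|\le(1+\nu)^{h_i^-}\|F_0\|$ and $\|\widetilde G\|\le(1+\nu)^{h_j^+}\|G_0\|$, as well as
\[
\widetilde F^TXG=0,\qquad F^TX\widetilde G=0,\qquad\widetilde F^TX\widetilde G=X_{[\cI,\cJ]}-\alpha M\beta.
\]

Since $\eps\Gamma\le\frac12$, the matrix $K'=F^TRG=K+F^TEG$ has an inverse of norm at most $2\Gamma$. As $\rank R\le k$, it follows that $R=RG(K')^{-1}F^TR$. Multiplying by $\widetilde F^T$ and $\widetilde G$ gives
\[
X_{[\cI,\cJ]}-\alpha M\beta=-\widetilde F^TE\widetilde G+\widetilde F^TEG(K')^{-1}F^TE\widetilde G.
\]
The right side has norm at most
\[
\Gamma\|F_0\|\|G_0\|(\eps+2\Gamma\eps^2)\le2\Gamma(1+\|\alpha\|)(1+\|\beta\|)\eps.
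\]
The special case $\cB=\cA$ shows that $\cA_{[\cI,\cJ]}=\alpha M\beta$. Adding $\|\cB-X\|\le\eps$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:interval}}

We need two lemmas. Let $\cA'$ be $\cA$ with row $i$ and column $j$ set to zero.

\begin{lemma}\label{lem:trim}
There is $C_\gamma\ge2\gamma^{-1/2}$, depending only on $\gamma$, such that $\|A'-P_U(\cA')\|\le C_\gamma\sqrt{n\rho}$ with probability at least $1-\gamma/2$.
\end{lemma}

\begin{proof}
We use the following result \citep[Theorem 1.1]{le}. Consider a graph on $N$ vertices with independent edges, let $d$ be $N$ times the largest edge probability, and let $r\ge1$. With probability at least $1-N^{-r}$, the following holds. Reduce arbitrarily the weights of the edges incident to any set of at most $10N/d$ vertices, and let $d'$ be the resulting maximum degree. Then the new adjacency matrix is within $C_0r^{3/2}(\sqrt d+\sqrt{d'})$, in spectral norm, of the expectation of the original one. Here $C_0$ is an absolute constant.

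Apply this to the bipartite graph with edge probabilities $P_U(\cA')$, with $N=2n$, $d\le2n\rho$ and $r=\log_2(5/\gamma)$. Each degree has mean and variance at most $n\rho$. By Chebyshev's inequality, a given vertex is trimmed with probability at most $\gamma/(n\rho)$. By Markov's inequality, more than $10/\rho$ vertices are trimmed with probability at most $\gamma/5$. Since $10/\rho\le10N/d$, $N^{-r}\le\gamma/5$ and $d'\le(1+\gamma^{-1/2})n\rho$, the claim follows.
\end{proof}

The second lemma is a version of the one-entry-at-a-time band extension method of \citet{dym}.

\begin{lemma}\label{lem:det}
For a position $(r,s)$ of a matrix $X$, write the submatrix in rows at most $r$ and columns at least $s$ as $\left[\begin{smallmatrix}\bu&M\\x&\bv^T\end{smallmatrix}\right]$. Define $\hat x,p,q$ by \eqref{eq:ridge}, and put
\[
w_{rs}=1+\frac{(x-\hat x)^2}{(1+p)(1+q)}.
\]
Then $D(X)=\prod_{r,s}w_{rs}$. Moreover, $\Phi=\prod_{(r,s)\in\Omega}w_{rs}$ for every $X$ that agrees with $Q$ on $\Omega$.
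\end{lemma}

\begin{proof}
Let $D_{rs}$ be the value of $D$ on this submatrix, with value one on empty matrices. For any matrix $H$, we have $D(H)=\det\left[\begin{smallmatrix}I&H\\-H^T&I\end{smallmatrix}\right]$. Apply this to the submatrix, and eliminate the block belonging to $M$ using
\[
\begin{bmatrix}I&M\\-M^T&I\end{bmatrix}^{-1}
=\begin{bmatrix}(I+MM^T)^{-1}&-M(I+M^TM)^{-1}\\M^T(I+MM^T)^{-1}&(I+M^TM)^{-1}\end{bmatrix}.
\]
The Schur complement is $\left[\begin{smallmatrix}1+q&x-\hat x\\\hat x-x&1+p\end{smallmatrix}\right]$. Its determinant is $D_{rs}/D(M)$, and its diagonal entries are $D_{r,s+1}/D(M)$ and $D_{r-1,s}/D(M)$. Hence
\[
w_{rs}=\frac{D_{rs}D_{r-1,s+1}}{D_{r-1,s}D_{r,s+1}},
\]
and the product telescopes to $D(X)$.

The set $\Omega$ is closed under moving up or right, so the factors indexed by $\Omega$ depend only on entries in $\Omega$. All other factors are at least one. They all equal one if the remaining entries are filled with $x=\hat x$, row by row from the top and from right to left.
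\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interval}]
\emph{Validity.} Fix $m$ and put $\cQ=\hU^T\cA\hV/\delta$. This matrix has rank at most $k$, and its target entry is $n\cA_{ij}/\delta$. It has at most $m+3$ block rows and block columns, and each block has norm at most $n\rho/\delta$. Hence $\|\cQ\|\le L$. Let $E$ equal $Q-\cQ$ on $\Omega$ and zero elsewhere.

The columns of $\hU_t$ are supported on $[1,t]\setminus\{i\}$, and those of $\hV_t$ on $[t,n]\setminus\{j\}$. For cut points $t\le t'$, the corresponding block of $\delta E$ is therefore $\hU_t^T(A'-P_U(\cA'))\hV_{t'}$. On the event of Lemma \ref{lem:trim}, these blocks contribute at most $(m+2)^2k\eps^2$ to $\|\delta E\|_F^2$.

The other blocks are $\sqrt n(A-\cA)_{i\cdot}\hV_t$ for $t\ge i$, and $\sqrt n\,\hU_t^T(A-\cA)_{\cdot j}$ for $t\le j$. Row $i$ and column $j$ of $A$ are independent of $A'$. So the expected contribution of these blocks is at most $(m+2)kn\rho$. By Markov's inequality it exceeds $(m+3)^2k\eps^2$ with probability at most $\gamma/(4m)$. These probabilities sum over $m$ to at most $\gamma/2$. Thus, with probability at least $1-\gamma$,
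\begin{equation}\label{eq:good}
\|A'-P_U(\cA')\|\le\eps\qquad\text{and}\qquad\|E\|_F\le1\text{ for every }m.
\end{equation}

On this event put $X=\cQ+E$. It agrees with $Q$ on $\Omega$ and with $\cQ$ at the target. We have $\sigma_1(X)\le L+1$ and $\sum_{a>k}\sigma_a(X)^2\le1$, so
\[
D(X)\le e\big(1+(L+1)^2\big)^k\le4(L+2)^{2k}.
\]
Lemma \ref{lem:det} gives
\[
D(X)\ge\Phi\left(1+\frac{(n\cA_{ij}/\delta-\hat x)^2}{(1+p)(1+q)}\right).
\]
Hence $\cA_{ij}$ lies in every interval \eqref{eq:interval}.

\medskip
\emph{Part (a), step 1: a witness on a fixed grid.} Choose a basis $\xi_1,\dots,\xi_k$ of $\R^k$ such that each of the nested spaces $\cF(\theta)^\perp$ is spanned by a subset of it. Let $\eta_1,\dots,\eta_k$ be the dual basis. For every $a$ and $\theta$, either $\xi_a\in\cF(\theta)^\perp$ or $\eta_a\in\cF(\theta)$.

The moment matrices in Definition \ref{def:evolve} are continuous and monotone in $\theta$, and rank is lower semicontinuous. Hence the sets $\{\theta:\xi_a\in\cE(\theta)\}$ and $\{\theta:\eta_a\in\cF(\theta)\}$ are relatively open in $[0,1]$. They cover $[0,1]$ by \eqref{eq:visible}. The first omits $0$ and the second omits $1$. So they have the form $(b,1]$ and $[0,d)$ with $b<d$. The third part of \eqref{eq:popentry} gives $b<\tau_j$ or $d>\tau_i$. We can therefore choose a dyadic rational $\theta_a\notin[\tau_j,\tau_i]$ and numbers $b<\theta_a^-<\theta_a<\theta_a^+<d$.

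Relabel so that $\theta_1\le\dots\le\theta_k$, fix a power of two $m$ that is a common denominator, and put $t_a=\lceil n\theta_a\rceil$. With probability tending to one, each $t_a$ is a cut point, documents of age at most $\theta_a^-$ have positions at most $t_a$, and documents of age at least $\theta_a^+$ have positions at least $t_a$.

Given $\xi\in\cE(\theta)$, let $\widetilde Z$ retain the rows of $Z$ of age at most $\theta$, other than rows $i$ and $j$, and have zeros elsewhere. The matrix $\widehat\Sigma=\widetilde Z^T\widetilde Z/n$ has range within $\cE(\theta)$ and converges to $\mathbb E[ZZ^T;\tau\le\theta]$. So, with probability tending to one, $f=n^{-1/2}\widetilde Z\widehat\Sigma^+\xi$ satisfies $Z^Tf=\sqrt n\,\xi$ and has norm below a fixed constant. Apply this to $(\xi_a,\theta_a^-)$ and to $(Z_i,\tau_j)$. Apply the analogous construction for $Y$ to $(\eta_a,\theta_a^+)$ and to $(Y_j,\tau_i)$. We obtain vectors $f_0,\dots,f_k$ and $g_0,\dots,g_k$, of norm at most a constant $\kappa$, with
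\[
f_a^T\cA g_{a'}=n\rho\,\one\{a=a'\}\quad(a,a'\ge1),\qquad
f_0^T\cA=\sqrt n\,\cA_{i\cdot},\qquad\cA g_0=\sqrt n\,\cA_{\cdot j}.
\]
For $a\ge1$, $f_a$ is supported on $[1,t_a]\setminus\{i\}$ and $g_a$ on $[t_a,n]\setminus\{j\}$. Also $f_0$ is supported on $[1,j]$ and $g_0$ on $[i,n]$.

\medskip
\emph{Part (a), step 2: the width.} Work on \eqref{eq:good} and the event of step 1, with this $m$. Let $\mathcal H_t$ equal $\cA'$ on $[1,t]\times[t,n]$ and zero elsewhere. It has rank at most $k$ and lies within $\eps$ of $H_t$. Hence
\[
\|(I-\hU_t\hU_t^T)\mathcal H_t\|\le\sigma_{k+1}(H_t)+\eps\le2\eps,
\]
and likewise on the right. This gives the following fact.
\begin{quote}
$(*)$ If $f$ is supported on $[1,t]\setminus\{i\}$ and $g$ on $[t,n]\setminus\{j\}$, then replacing $f$ by $\hU_t\hU_t^Tf$, or $g$ by $\hV_t\hV_t^Tg$, changes $f^T\cA g$ by at most $2\eps\|f\|\|g\|$.
\end{quote}

Let $\phi_a$ equal $\hU_{t_a}^Tf_a$ in block $t_a$ and zero elsewhere, and define $\psi_a$ similarly from $\hV_{t_a}^Tg_a$. Let $X$ attain $\Phi$. For $a\le a'$, the number $\phi_a^TX\psi_{a'}$ involves only entries in $\Omega$, so it equals $\phi_a^T(\cQ+E)\psi_{a'}$. Applying $(*)$ at $t_a$ and at $t_{a'}$ gives
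\[
\big|\phi_a^TX\psi_{a'}-(n\rho/\delta)\one\{a=a'\}\big|\le\kappa^2+4\eps\kappa^2/\delta\le2\kappa^2.
\]
Thus the $k\times k$ matrix $[\phi_a^TX\psi_{a'}]$ is within $2k\kappa^2$ of a lower triangular matrix with constant diagonal $n\rho/\delta$. The $a$th singular value of that triangular matrix is at most
\[
k\kappa^2(\sigma_a(X)+2)\le3k\kappa^2\sqrt{1+\sigma_a(X)^2}.
\]
Multiplying over $a$ and using $\Phi\ge1$, we obtain
\[
\sqrt\Phi\ge\max\Big\{1,\frac{n\rho}{3k\kappa^2\delta}\Big\}^k.
\]
Since $n\rho/\delta=L/((m+3)\sqrt{2k})$, the ratio $(L+2)^k/\sqrt\Phi$ is bounded in terms of $k$, $m$ and $\kappa$.

Next, $p=\min_\beta\{\|\bu-M\beta\|^2+\|\beta\|^2\}$. Take $\beta$ equal to $\hV_i^Tg_0$ in block $i$ and zero elsewhere. If $Q$ is replaced by $\cQ$, then block $t\le j$ of $\bu-M\beta$ is
\[
\hU_t^T\cA\big(g_0-\hV_i\hV_i^Tg_0\big)/\delta.
\]
By $(*)$ at the cut point $i$, this has norm at most $2\eps\kappa/\delta$. The blocks together have norm at most $\kappa$, and $E$ adds at most $1+\kappa$. So $p\le(1+2\kappa)^2+\kappa^2$. The same bound holds for $q$, using $f_0$ and the cut point $j$. The length of \eqref{eq:interval} is therefore at most a constant times $\delta/n$, which proves (a).

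\medskip
\emph{Part (b).} Almost surely $Z\in\cE(\theta)$ for every rational $\theta\ge\tau$, and $\cE$ has at most $k$ jumps. Hence almost surely $Z\in\cE(\tau)$, and similarly $Y\in\cF(\tau)$. It follows that replacing $Z_i$ by $Z_i+\xi$ and $Y_j$ by $Y_j+\eta$, with $\xi\perp\cF(\tau_i)$ and $\eta\perp\cE(\tau_j)$, leaves $P_U(\cA)$ unchanged. It changes $\cA_{ij}$ by
\[
\rho\,(\xi^TY_j+Z_i^T\eta+\xi^T\eta).
\]
If \eqref{eq:popentry} fails, this polynomial in $(\xi,\eta)$ is not identically zero. Choose a point where it is nonzero, small enough that all entries remain in $[0,\rho]$. This choice does not depend on $n$ or $\rho$. The two matrices give the same law to the data, so a valid interval contains both values with probability at least $1-2\gamma$.

\medskip
\emph{Part (c).} Multiply row $i$ of $\cA$ by $1-\zeta$, where $\zeta=\gamma\sqrt{c_0/(n\rho)}$. Recall that
\begin{equation}\label{eq:kl}
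\mathrm{KL}\big(\text{Bernoulli}(x')\,\|\,\text{Bernoulli}(x)\big)\le\frac{(x'-x)^2}{x(1-x)}.
\end{equation}
Conditionally on the documents, the divergence between the two fully observed networks is at most $n\zeta^2\rho/c_0=\gamma^2$. By Pinsker's inequality, their total variation distance is at most $\gamma$. A valid interval thus contains both values with probability at least $1-3\gamma$. These values differ by at least $c_0\rho\zeta=\gamma c_0^{3/2}\sqrt{\rho/n}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exp}}

\begin{proof}
The lifetimes are $[1,n]$ and $C_1,\dots,C_{k-1}$, so Corollary \ref{cor:entry} gives identification. For the lower bound we use a textbook example of a nearly singular triangular matrix. Let $K$ be the $(k-1)\times(k-1)$ matrix with $1$ on the diagonal, $-1$ below it, $-2^{3-k}$ in the top right corner, and zeros elsewhere. It annihilates $(1,1,2,4,\dots,2^{k-3})^T$. Hence
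\[
\cB=\frac\rho2\one\one^T+\frac\rho4\sum_{a,a'=1}^{k-1}K_{aa'}\one_{C_a}\one_{C_{a'}}^T+\frac\rho4e_ie_j^T
\]
has rank at most $1+(k-2)+1=k$. Its entries lie in $[\rho/4,3\rho/4]$, and $\cB_{ij}-\cA_{ij}=\rho/4$.

In the upper triangle, $\cB$ and $\cA$ differ only on $C_1\times C_{k-1}$. This block has at most $n^2/16$ entries, and each differs by $2^{1-k}\rho$. By \eqref{eq:kl}, the divergence between the two laws is at most $4^{-k}n^2\rho$. Their total variation distance is therefore at most $2^{-k}n\sqrt\rho$. Under $\cA$, a valid interval contains both $\cA_{ij}$ and $\cB_{ij}$ with probability at least $1-2\gamma-2^{-k}n\sqrt\rho$.
\end{proof}

\end{document}
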